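# HOW MUCH CAN STALE UPDATES HELP? FORECAST HORIZON, REPEAT PARTICIPATION, AND MINIMAX ROUNDS IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server can forecast absent clients from their earlier reports. We determine how many rounds the best use of these reports can save, for smooth nonconvex objectives with one noisy gradient per report. The answer depends on one curve, the variogram $V(t)$, which bounds gradient noise together with the change in client heterogeneity over distance $t$. With $N$ clients and $S$ expected reports per round, the minimax number of rounds needed to reach gradient norm $\varepsilon$ is

$$\frac{L\Delta}{\varepsilon^2}\left(1+\frac1S\inf_{t\ge\varepsilon/L}\left[\frac{V(t)}{\varepsilon^2}+\sqrt{\frac{N\,V(t)}{\varepsilon Lt}}\right]\right),$$

up to logarithms in $N$ and one initialization. The lower bound covers every randomized server, and hence every learned forecast. The upper bound uses a cached report, a population correction, and no knowledge of the individual propensities. For gradient noise $\sigma$ and Hessian dissimilarity $\delta$, the rate contains a new term $\Delta\sqrt{L\delta N\sigma}/(S\varepsilon^{5/2})$. That rate is sharp up to constants outside a polylogarithmic corner. For Hölder heterogeneity, the optimal forecast horizon has a phase transition at exponent $1/2$.

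## 1 INTRODUCTION

Under partial participation, most of what a server knows about its clients is out of date. MIFA, FedVARP, and FedStale reuse this information through cached updates (Gu et al., 2021; Jhunjhunwala et al., 2022; Rodio & Neglia, 2024). Anonymous (2027) places these methods in one forecast–residual family and adds a learned linear forecast. Its convergence bound takes the forecast errors as inputs, and its experiments do not settle whether learning improves on simple reuse.

The analysis of one predictor cannot settle the value of forecasting. Another server might fit a richer model, weight reports by age, or steer its iterates so that clients become predictable. Conversely, an accurate forecast is hard to exploit when few clients return before it expires.

We ask *how many rounds are necessary when the server may use its history in any way*. Two quantities compete. Old reports are plentiful but predict poorly. Recent reports predict well but seldom belong to a client who reports again. We show that their balance determines the minimax rate.

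We make three contributions. First, we characterize the round complexity by a one-dimensional minimization over the forecast horizon, for a general concave modulus of heterogeneity. Second, we attain it with an estimator whose residual corrections are exactly unbiased under unknown, unequal propensities. Third, we prove a lower bound for arbitrary servers. Together, the bounds give a threshold for when stale updates improve on the zero-forecast guarantee.

## 2 A COMMON MODEL FOR ALL FORECASTS

**Problem setting.** Let $f=\sum_{i=1}^Nw_if_i$ with positive weights summing to one. Assume that $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$. In each round, the server first broadcasts one model $\theta$. Client $i$ then reports with probability $p_i$, independently across clients and rounds. A report contains the index $i$ and a freshly drawn unbiased estimate of $\nabla f_i(\theta)$ with variance at most $\sigma^2$. Gradient draws are independent across clients and of participation. This is the protocol of Anonymous (2027) with one local step. A larger local minibatch reduces $\sigma^2$.

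**The variogram.** Write $b_i=\nabla f_i-\nabla f$. For a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$, assume

$$\sum_iw_i\|b_i(\theta)-b_i(\theta')\|^2\le\omega(\|\theta-\theta'\|)^2\qquad\text{for all }\theta,\theta'.\tag{1}$$

Individually $L$-smooth clients satisfy Eq. (1) with $\omega(t)=Lt$. Hessian dissimilarity $\delta$ gives $\omega(t)=\delta t$. Bounded heterogeneity, $\sum_iw_i\|b_i\|^2\le\zeta^2$, gives $\omega=2\zeta$. Borrowing the term from Matheron (1963), we call

$$V(t)=\varepsilon^2+\sigma^2+\omega(t)^2$$

the variogram. Measuring distance in steps of length $\varepsilon/L$, put

$$\gamma(r)=\frac{V(r\varepsilon/L)}{\varepsilon^2},\qquad \nu=1+\frac{\sigma^2}{\varepsilon^2},\qquad m_\star=\inf_{r\ge1}\left[\gamma(r)+\sqrt{\frac{N\gamma(r)}r}\right].\tag{2}$$

**Round complexity.** For minimax statements, take $w_i=1/N$ and unknown propensities $p_i\ge p$. Put $S=Np\ge1$. Let $R_\star$ be the least number of rounds after which some randomized server outputs $\hat\theta$ with $\Pr(\|\nabla f(\hat\theta)\|\le\varepsilon)\ge2/3$, on every instance in every dimension. The server knows $L,\Delta,\sigma,\omega,p$. The letters $c,C$ denote positive absolute constants, and $\log$ has base two.

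**Closest results.** Table 1 compares bounds under the standard assumptions. The factor $N^{2/3}$ goes back to the nonconvex analysis of SAGA (Reddi et al., 2016). To our knowledge, no earlier bound contains the interaction between population size and noise in the last row, or treats a general modulus.

Table 1: Reports per step $m$, where the number of rounds is of order $(L\Delta/\varepsilon^2)(1+m/S)$. The SCAFFOLD rows use one local step and uniform cohorts of fixed size. The cited lower bounds concern one report per round. Corollary 1 gives the conditions for the last row.

| Result | Type | $m$ |
|---|---|---|
| Zero forecast (minibatch SGD) | Upper | $\nu+\zeta^2/\varepsilon^2$ |
| SCAFFOLD (Karimireddy et al., 2020) | Upper | $\nu+N^{2/3}S^{1/3}$ |
| SCAFFOLD-M (Cheng et al., 2024) | Upper | $\nu+N^{2/3}$ |
| Arjevani et al. (2023) | Lower | $\nu$ |
| Peng et al. (2026), for $\sigma=0$, $\delta\asymp L$, $\zeta=\infty$ | Lower | $\sqrt N$ |
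| This paper | Both | $\nu+\min\{\zeta^2/\varepsilon^2,\ (N\delta/L)^{1/2}\nu^{1/4}\}$ |

**Stronger oracles.** SPIDER and PAGE evaluate a sampled client at two models (Fang et al., 2018; Li et al., 2021). Without noise, this needs $O(1+\sqrt N\delta/L)$ evaluations per step (Tyurin et al., 2023). Local optimization can also exploit similarity (Tovmasyan et al., 2026). Both request additional work from clients. Our question concerns the information already present in stale reports.

**Earlier ideas used here.** Estimating change from units sampled twice is classical (Patterson, 1950), as is inverse-probability weighting (Horvitz & Thompson, 1952). Our checkpoints follow the binary counter of Dwork et al. (2010), which Asi et al. (2021) used for variance reduction. Estimating inverse propensities from inter-report gaps comes from FedAU (Wang & Ji, 2024). The lower bound builds on hidden chains (Carmon et al., 2020) and Gaussian conditioning (Bolthausen, 2014).

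## 3 WHAT FORECASTING CAN CHANGE

**Theorem 1** (The variogram determines the round complexity). *Suppose that $L\Delta/\varepsilon^2\ge C$ and $\omega(\varepsilon/L)^2\le\varepsilon^2+\sigma^2$. Then*

$$c\,\frac{L\Delta}{\varepsilon^2}\left(1+\frac{m_\star}{S\log^2(2N)}\right)\le R_\star\le C\,\frac{L\Delta}{\varepsilon^2}\left(1+\frac{m_\star\log^{3/2}(2N)}S\right)+\frac{C\log(2N)}p.$$

The condition on $\omega$ always holds when $\omega(t)\le Lt$, and only the lower bound uses it. Appendix C derives the theorem from the results of Sections 4 and 5.

Equation (2) has a counting interpretation. Suppose that the server collects $m$ reports per step. About $m\min\{1,mr/N\}$ of them come from clients also seen in the last $r$ steps. Each such pair measures the change in $\nabla f$ with variance about $\varepsilon^2\gamma(r)$. Accuracy $\varepsilon$ therefore requires $m\gtrsim\gamma(r)$ and $m^2r/N\gtrsim\gamma(r)$. The theorem says that no other use of the history improves on the best horizon by more than logarithms.

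For power laws, the logarithms can be removed.

**Corollary 1** (Sharp rates). *Let $\omega(t)=\min\{\delta t^\alpha,\zeta\}$ with $\delta>0$, $0<\alpha\le1$, and $0<\zeta\le\infty$. Define*

$$r_0=\frac L\varepsilon\left(\frac{\varepsilon\sqrt\nu}\delta\right)^{1/\alpha},\qquad\beta=\min\left\{\frac12,\frac{2\alpha}{1+2\alpha}\right\},\qquad\bar m=\nu+\min\left\{\frac{\zeta^2}{\varepsilon^2},\ \nu\Big(\frac N{\nu r_0}\Big)^\beta\right\}.$$

*Assume $r_0\ge1$ and $L\Delta/\varepsilon^2\ge C$.*

*(a) If $\alpha\ne1/2$, then $R_\star\ge c_\alpha(L\Delta/\varepsilon^2)(1+\bar m/S)$.*

*(b) If $\alpha<1$ or $r_0\ge\log^3(2N)$, then $R_\star\le C_\alpha(L\Delta/\varepsilon^2)(1+\bar m/S)+C\log(2N)/p$.*

**A transition at exponent one half.** At horizon $r_0$, the power law reaches the noise level. Suppose that the term involving $N$ determines $\bar m$. For $\alpha>1/2$, the best horizon is of order $r_0$, so the estimate rests on clients who return unusually soon. For $\alpha<1/2$, it is of order $N/\bar m$, the typical age of a cached report.

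**When stale updates help.** Take $\alpha=1$ and $\delta\le L$. Apart from initialization,

$$R_\star\asymp\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{S\varepsilon^4}+\min\left\{\frac{L\Delta\zeta^2}{S\varepsilon^4},\ \frac{\Delta\sqrt{L\delta N(\sigma+\varepsilon)}}{S\varepsilon^{5/2}}\right\}.\tag{3}$$

The lower bound has no logarithmic loss. Neither does the upper bound when $\sqrt\nu L/\delta\ge\log^3(2N)$. Our hard instances have $\|b_i\|\le\zeta$ and $\delta$-Lipschitz $b_i$, so Eq. (3) is also the rate under these usual assumptions. In that range, once initialization is negligible, the zero-forecast guarantee can be improved by an unbounded factor exactly when

$$\zeta^2\gg S\varepsilon^2+\sigma^2+\varepsilon^{3/2}\sqrt{N(\sigma+\varepsilon)\delta/L}.$$

Heterogeneity larger than the gradient noise is therefore not sufficient. The population must also be small enough for clients to return in time.

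**Two analytic examples.** Let $S=1$ and $\zeta=\infty$. If $\delta=L$ and $\sigma=\varepsilon N^{1/5}$, a step costs $\Theta(N^{3/5})$ reports. This lies strictly between the earlier bounds $N^{1/2}$ and $N^{2/3}$. If $\sigma=0$ and $\delta=L/\sqrt N$, a step costs $\Theta(N^{1/4})$ reports, whereas two-model evaluation costs $O(1)$. No forecast can replace the second evaluation in this regime.

## 4 ESTIMATOR DESIGN

This section allows general weights and known lower bounds $\underline p_i\le p_i$. Define

$$A=\max_i\frac{w_i}{\underline p_i},\qquad B=\max_i\frac{w_i}{\underline p_i^2},\qquad W=\frac{2+\ln N}{\min_i\underline p_i},\qquad K=\lceil\log W\rceil.$$

Recent reporters have normally influenced the current model, so they need not be a representative sample there. We control this dependence by withholding reports until they are matched.

**Sealed batches.** A batch consists of several rounds at one model, with each client's reports averaged. A *channel* with parameters $(J,n)$ starts with a sealed batch of $Jn$ rounds at an anchor $\theta_a$, giving averages $Y_i$. It may be used up to $J$ times. A use at step $k$ collects a fresh batch of $n$ rounds at $\theta_k$, giving averages $Y_i'$. A client is *matched* if it appears in both batches. The gradient estimate is

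$$\hat g_k=\hat g_{k-1}+\sum_{i\text{ matched}}w_i\hat\rho_i\,(Y_i'-F_i),\qquad F_i=Y_i+\hat g_{k-1}-\hat g_a.\tag{4}$$

The forecast is thus a cached report plus the estimated population change since it was cached.

**Participation weights.** The server runs separate *census* rounds as needed and records only who reports. Each matched client consumes two unused gaps $G_1,G_2$ between its census appearances, counted in census rounds. Put $Z_h=\lfloor(G_h-1)/n\rfloor$. At the $j$th use of the channel,

$$\hat\rho_i=\begin{cases}1+Z_1,&\text{if $i$ was matched earlier in this channel},\\(1+Z_1)\big(1+\lfloor(Z_2+j-1)/J\rfloor\big),&\text{otherwise}.\end{cases}\tag{5}$$

**Schedule.** Fix an integer horizon $r\ge1$. For $0\le\ell<K$, let

$$\tau_\ell=\big(\gamma(2^\ell r)/4^\ell\big)^{1/3},\qquad \Lambda(r)=\sum_{\ell<K}\tau_\ell.$$

With $C_1=10^6$, put

$$n_*=\Big\lceil C_1\big(A\gamma(r)+\sqrt{B\gamma(r)/r}\big)\Big\rceil,\qquad n_\ell=\Big\lceil(3/2)^\ell n_*+C_12^\ell\tau_\ell\sqrt{B\Lambda(r)}\Big\rceil.$$

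Start at $\theta_0=0$. For $0\le k<M=\lceil162L\Delta/\varepsilon^2\rceil$, compute $\hat g_k$ as follows.

1. *Roots.* If $2^Kr$ divides $k$, run $n_*$ rounds and then wait for one report from each missing client. Let $Y_i$ be the client's average over the first $n_*$ rounds, or that one report. Set $\hat g_k=\sum_iw_iY_i$.
2. *Checkpoints.* If $k/r$ is an odd multiple of $2^\ell$ with $\ell<K$, use a dedicated $(1,n_\ell)$ channel anchored at $a=k-2^\ell r$.
3. *Other steps.* Use the $(r,n_*)$ channel anchored at $a=r\lfloor k/r\rfloor$. All such steps with this anchor share the channel.

Next, collect the sealed batches anchored at $\theta_k$ that later steps require. Set $\theta_{k+1}=\theta_k-\frac{\varepsilon}{9L}\hat g_k/\|\hat g_k\|$, staying in place if $\hat g_k=0$. Output one of $\theta_0,\dots,\theta_{M-1}$ uniformly at random.

**Theorem 2** (Upper bound). *Let $L\Delta/\varepsilon^2\ge1$ and let $r\ge1$ be real. Run with horizon $\min\{\lfloor r\rfloor,M\}$. With probability at least $2/3$, the method outputs a point of gradient norm at most $\varepsilon$ within*

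$$CW+C\frac{L\Delta}{\varepsilon^2}\left(1+A\gamma(r)+\sqrt{\frac{B\gamma(r)}r}+\frac{\sqrt{B\Lambda(r)^3}}r\right)$$

*rounds, including census rounds. Moreover, $\Lambda(r)^3\le K^3\gamma(r)$.*

Appendix A gives the proof.

## 5 LIMITS OF ARBITRARY FORECASTS

Let $E\ge0$ be an integer. Call nonnegative amplitudes $a_0,\dots,a_{E-1}$ *admissible* if

$$\sum_\ell a_\ell\min\{1,r/2^\ell\}\le\frac{\omega(r\varepsilon/L)}\varepsilon\quad\text{for all }r>0,\qquad\sum_\ell a_\ell\le\sqrt N.\tag{6}$$

Put $\nu_0=\nu$ and $\nu_\ell=\nu+\max_{h<\ell}a_h^2$.

**Theorem 3** (Lower bound). *If $L\Delta/\varepsilon^2\ge C$, every admissible sequence gives*

$$R_\star\ge c\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac\mu S\Big),\qquad\mu=\min\left\{\nu_E,\ \Big(\frac N{\sum_{\ell<E}2^\ell/\nu_\ell}\Big)^{1/2}\right\},$$

*where $\mu=\nu$ if $E=0$. This holds with known $p_i=p$ and additive Gaussian noise. Each client in the hard instance has modulus $\omega$ individually and satisfies $\|b_i\|\le\sup\omega$.*

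An ordinary hidden chain moves a distance of order $\sqrt k$ in $k$ steps, so its cached reports age too slowly for this purpose. We add a clock coordinate that must advance by one for each link. Along the clock are locks, and each opens only near a secret Gaussian vector. Client-specific random fields hide these vectors at every length scale. A report is then informative only to the extent that its client has also reported nearby. Appendix B gives the proof.

## 6 DISCUSSION AND CONCLUSION

In the worst case, the value of stale information is set by the variogram and by the chance that a client returns. A cached report with a population correction attains this value, up to the stated logarithms, when it is paired with suitable weights and a suitable horizon. Richer predictors and exact propensities cannot improve the rate further.

The results have limits. They concern one gradient at the broadcast model and do not cover multiple local steps or correlated availability. The lower bound uses high dimension and equal propensities. By thinning, it also applies to any profile with $\max_ip_i\le p$, but it does not characterize each strongly unequal profile. Logarithmic gaps remain for general moduli, at $\alpha=1/2$, and at $\alpha=1$ with small $r_0$. We do not match the initialization term. The method needs $\omega$ for tuning and stores $O(KN)$ vectors. Finally, a minimax result does not exclude gains from learned forecasts on a particular dataset.

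## A PROOF OF THE UPPER BOUND

In all appendices, $L=\varepsilon=1$. Replacing $f_i(\theta)$ by $(L/\varepsilon^2)f_i(\varepsilon\theta/L)$ achieves this. It changes $\Delta,\sigma,\omega(r)$ to $L\Delta/\varepsilon^2$, $\sigma/\varepsilon$, $\omega(r\varepsilon/L)/\varepsilon$. Thus $\gamma(r)=1+\sigma^2+\omega(r)^2$. Concavity gives $\omega(xt)\le x\omega(t)$ for $x\ge1$. Hence $\tau_\ell^3\le\gamma(r)$, which proves the last claim of Theorem 2.

### A.1 WHAT THE TRAJECTORY REVEALS

In a batch of $n$ rounds, client $i$ reports $X\sim\mathrm{Bin}(n,p_i)$ times. Generate its data in two independent parts. The first is the appearance indicator $1\{X\ge1\}$. The second is a seed which, with the current model, produces a vector $Y_i$ distributed as the average report conditional on $X\ge1$. Then $Y_i$ is defined for every client, although the server sees it only if the client appears. It is unbiased, and

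$$\operatorname{tr}\operatorname{Var}(Y_i)\le\sigma^2\min\{1,2/(np_i)\},\tag{7}$$

because $\mathbb E[1/X\mid X\ge1]\le2\mathbb E[1/(X+1)]\le2/(np_i)$. Root vectors obey Eq. (7) with $n=n_*$, since $1/\max\{X,1\}\le2/(X+1)$.

Let $\mathcal G$ be the filtration that records root data, seeds, match indicators, and consumed gaps in chronological order. It does not otherwise record the appearance indicators of a channel. By Eqs. (4) and (5), all estimates and iterates are adapted to $\mathcal G$.

**Lemma 1** (Exact weights). *Condition on $\mathcal G$ just before a use of a $(J,n)$ channel. The variables $\Omega_i=\hat\rho_i1\{i\text{ matched}\}$ are independent across clients and of the fresh vectors. They have mean one, and $w_i\operatorname{Var}(\Omega_i)\le\Gamma$, where*

$$\Gamma=\frac{8A}n+\frac{8B}{Jn^2}\quad\text{in general},\qquad\Gamma=\frac{16B}{n^2}\quad\text{if }J=1.$$

*Proof.* The schedule is deterministic. Appearance indicators are independent across channels and clients, and independent of the seeds, root data, and gaps. Conditioning on $\mathcal G$ therefore conditions each client's indicators only on its own earlier matches in that channel. Unconsumed gaps remain independent geometric variables. This proves the independence claims.

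Put $\kappa=(1-p_i)^n$. If $i$ was matched earlier, it belongs to the sealed batch, and it is matched now with probability $1-\kappa$. Otherwise, Bayes' rule gives probability

$$\frac{(1-\kappa^J)\kappa^{j-1}(1-\kappa)}{\kappa^J+(1-\kappa^J)\kappa^{j-1}}.$$

In both cases, the reciprocal is $\rho=(1+x)(1+y)$ with $x=\kappa/(1-\kappa)$. Here $y=0$ in the first case, and $y=\kappa^{J-j+1}/(1-\kappa^J)$ in the second.

Since $\Pr(Z_1\ge h)=\kappa^h$, we have $\mathbb EZ_1=x$ and $\mathbb E(1+Z_1)^2=(1+x)(1+2x)$. In the second case, $Z'=\lfloor(Z_2+j-1)/J\rfloor$ satisfies $\Pr(Z'\ge h)=\kappa^{hJ-j+1}$ for $h\ge1$. Thus

$$\mathbb EZ'=y,\qquad \mathbb EZ'^2=y\,\frac{1+\kappa^J}{1-\kappa^J}\le y(1+2y).$$

It follows that $\mathbb E\hat\rho_i=\rho$ and $\mathbb E\hat\rho_i^2\le\rho(1+2x)(1+2y)$. Therefore $\mathbb E\Omega_i=1$ and $\operatorname{Var}(\Omega_i)\le4(\rho-1)$.

Finally, let $u=np_i$. Using $y\le\kappa/(1-\kappa^J)$ and $\kappa\le e^{-u}$,

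$$\rho-1\le\frac{2\kappa}{(1-\kappa)(1-\kappa^J)}\le\frac{2\,(1+1/(Ju))}{e^u-1}.$$

This is at most $2/u+2/(Ju^2)$. For $J=1$, it is at most $4/u^2$, because $e^u-1\ge u+u^2/2$. Multiply by $4w_i$. □

### A.2 TRACKING THE GRADIENT

**Lemma 2.** *For every $k<M$, the error $e_k=\hat g_k-\nabla f(\theta_k)$ satisfies $\mathbb E\|e_k\|^2\le36^{-2}$.*

*Proof.* We use induction on $k$. At a root, $e_k$ is a martingale difference with second moment at most $2A\sigma^2/n_*$, by Eq. (7).

At any other step, let the channel have anchor $a$ and parameters $(J,n)$. Lemma 1 gives $\mathbb E[\hat g_k\mid\mathcal G]=\nabla f(\theta_k)-\sum_iw_iY_i+\hat g_a$. Hence

$$e_k=e_a+U_k+U_k',\qquad U_k=\nabla f(\theta_a)-\sum_iw_iY_i,\qquad U_k'=\hat g_k-\mathbb E[\hat g_k\mid\mathcal G].\tag{8}$$

The term $U_k$ is a martingale difference at the time of sealing, and $\mathbb E\|U_k\|^2\le2A\sigma^2/n$. The term $U_k'$ is a martingale difference at the time of use. By Lemma 1 and Eq. (7),

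$$\mathbb E[\|U_k'\|^2\mid\mathcal G]\le\Gamma\sum_iw_i\big(\|\nabla f_i(\theta_k)-F_i\|^2+\sigma^2\big)+2A\sigma^2/n.$$

The forecast residual splits into three parts:

$$\nabla f_i(\theta_k)-F_i=[b_i(\theta_k)-b_i(\theta_a)]+[\nabla f_i(\theta_a)-Y_i]+[\nabla f(\theta_k)-\nabla f(\theta_{k-1})-e_{k-1}+e_a].$$

Their weighted root mean squares are at most $\omega(k-a)$, $\sigma$, and $1/9+2/36<1$. The last bound uses the induction hypothesis. Consequently,

$$\mathbb E\|U_k'\|^2\le4\Gamma\gamma(k-a)+2A\sigma^2/n.$$

Follow the anchors in Eq. (8) back to a root. This deterministic path uses at most one shared channel and at most one checkpoint channel of each level. Its terms are distinct martingale differences, so they are orthogonal. Therefore

$$\mathbb E\|e_k\|^2\le\frac{6A\sigma^2}{n_*}+32\gamma(r)\Big(\frac A{n_*}+\frac B{rn_*^2}\Big)+\sum_{\ell<K}\Big(\frac{64B\gamma(2^\ell r)}{n_\ell^2}+\frac{4A\sigma^2}{n_\ell}\Big).$$

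The schedule gives $B\gamma(2^\ell r)/n_\ell^2\le\tau_\ell/(C_1^2\Lambda(r))$ and $\sum_\ell1/n_\ell\le3/n_*$. The right side is thus at most $50/C_1+96/C_1^2<36^{-2}$. □

### A.3 DESCENT AND ROUND COUNT

*Proof of Theorem 2.* With $\eta=1/9$, smoothness gives

$$f(\theta_{k+1})\le f(\theta_k)-\eta\|\nabla f(\theta_k)\|+2\eta\|e_k\|+\eta^2/2.$$

Telescoping and Lemma 2 yield $\mathbb E\|\nabla f(\hat\theta)\|\le9\Delta/M+1/18+1/18\le1/6$.

Suppose first that $r\le M$. Rounding $r$ down changes the claimed bound by at most a constant, so let $r$ be an integer. Shared channels cost at most $3Mn_*$ rounds. There are at most $M/(2^\ell r)$ checkpoints of level $\ell$, each costing $2n_\ell$. Their total cost is at most

$$\frac{2M}r\Big(2+4n_*+C_1\sqrt{B\Lambda(r)^3}\Big).$$

A root costs at most $n_*+W$ rounds in expectation, by a union bound on the waiting times. There are at most $1+M/2^K$ roots, and $2^K\ge W$. All these costs fit the claimed bound.

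If $r>M$, the method uses horizon $M$ and has no checkpoints. The same count applies, because $M\sqrt{B\gamma(M)/M}\le MA\gamma(r)+B/A$ and $B/A\le W$.

It remains to count census rounds. Let $R_0$ be the deterministic number of rounds in fresh batches. Client $i$ consumes at most $2X_i$ gaps, where $X_i\sim\mathrm{Bin}(R_0,p_i)$ counts its reports in those rounds. Its number of appearances in $t$ census rounds is an independent $X_i'\sim\mathrm{Bin}(t,p_i)$. The probability that more than $t$ census rounds are needed is at most

$$\sum_i\mathbb Ee^{2X_i-X_i'}\le\sum_i e^{-p_i(t/2-7R_0)}.$$

The expected census length is therefore $O(R_0+W)$.

Stop the method after six times its expected round bound. By Markov's inequality, premature stopping and $\|\nabla f(\hat\theta)\|>1$ each have probability at most $1/6$. □

## B PROOF OF THE LOWER BOUND

### B.1 THE INSTANCE

Let $T$ be a positive multiple of four, and write $\theta=(s,y,z_1,\dots,z_T)\in\mathbb R\times(\mathbb R^d)^{T+1}$. We let $d\to\infty$ with all other parameters fixed. Fix smooth functions with bounded derivatives as follows.

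- $\phi\ge0$ is supported in $[-1,1]$, and $\sum_{k\in\mathbb Z}\phi(s-k)=1$.
- $\chi\in[0,1]$ equals one on $[-1,1]$, is supported in $[-2,2]$, and has $|\chi'|\le2$.
- $\psi$ is nonincreasing, equals one on $(-\infty,1/8]$, and vanishes on $[1/4,\infty)$.
- $H\le0$ is bounded and nondecreasing, has $H'=1$ on $[-1,16]$, and vanishes on $[25,\infty)$.

Also put $P(x)=\frac12(\|x\|-2)_+^2$.

Draw *passwords* $v_1,\dots,v_T$ uniformly from the standard basis of $\mathbb R^d$. For each *lock* $j\in\{4,8,\dots,T\}$, draw a key $u_j\sim\mathcal N(0,I/d)$. All draws are independent. Define

$$u(s)=\sum_j\chi(s-j)u_j,\qquad D=\|y\|^2-2\langle u(s),y\rangle+\sum_j\chi(s-j)^2,\qquad D_k=\|z_k-v_k\|^2.$$

Let $\Psi_k=\psi(D_k)$ for $1\le k\le T$, with $\Psi_k=1$ for $k\le0$ and $\Psi_k=0$ for $k>T$. Put $Q(s,z)=\sum_{k\in\mathbb Z}\phi(s-k)\Psi_k$. For a small absolute $\lambda>0$, the common loss is

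$$f_0=\int_0^s\big(1-2Q(t,z)\big)\,dt+\lambda\psi(D)\,Q(s,z)\sum_{k=1}^T\phi(s-k)H(D_k)+H(D)+P(y)+\sum_{k=1}^TP(z_k).$$

Draw further independent vectors $Z_{i\ell k}\sim\mathcal N(0,I/d)$. For a small absolute $c_1>0$, set $f_i=f_0+q_i$, where

$$q_i=c_1\sum_{\ell<E}a_\ell\,\chi\Big(\frac{\|y\|^2}{49\cdot4^\ell}\Big)\sum_{k=0}^{T+2}\chi\Big(\frac s{2^\ell}-k\Big)\langle Z_{i\ell k},y\rangle.$$

The report of client $i$ in round $t$ adds noise $c_1\sigma\xi_{it}$ to the $y$ block, with independent $\xi_{it}\sim\mathcal N(0,I/d)$.

Let $\mathcal E$ be the event that, for all indices,

$$\big|\|u_j\|^2-1\big|\le\frac1{100},\qquad\|Z_{i\ell k}\|\le2,\qquad\Big\|\frac1N\sum_iZ_{i\ell k}\Big\|\le\frac2{\sqrt N}.$$

By the law of large numbers, $\Pr(\mathcal E)\to1$. At most one key is active at each $s$, so $|D-\|y-u(s)\|^2|\le1/100$ on $\mathcal E$.

**Lemma 3** (Geometry). *On $\mathcal E$, the function $f_0$ is $C$-smooth and $f_0(0)-\inf f_0\le CT$. There is an absolute $c_0>0$ such that $\Psi_T=0$ implies $\|\nabla f_0\|\ge c_0$.*

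*Proof.* The functions $\psi(D),H(D),\psi(D_k),H(D_k)$ vanish when the corresponding vector has norm at least seven. Their first two derivatives are bounded. The Hessian of the integral is block diagonal in $z$ with bounded blocks, and it couples $s$ to at most two blocks. The second term locally involves a bounded number of blocks. Finally, $\nabla P$ is 1-Lipschitz. This proves smoothness.

The integral is at least $-(T+1)$, since $Q=1$ for $s\le0$ and $Q=0$ for $s\ge T+1$. The remaining terms are bounded below by an absolute constant, and $f_0(0)\le0$. This proves the gap bound.

Let $c_0=\min\{1/100,\lambda/26\}$. Suppose that $\Psi_T=0$ and $\|\nabla f_0\|<c_0$. We have

$$\nabla_yf_0=2\frac{\partial f_0}{\partial D}(y-u(s))+\nabla P(y),\qquad\frac{\partial f_0}{\partial D}\ge H'(D)\ge0.$$

The two summands have nonnegative inner product, so each has norm below $c_0$. The second gives $\|y\|\le2.01$ and hence $H'(D)=1$. The first then gives $\|y-u(s)\|\le1/200$. Thus $\psi(D)=1$ near this point. Moreover,

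$$|\partial_sH(D)|=\Big|-2\langle u'(s),y-u(s)\rangle+2\sum_j(\chi\chi')(s-j)(1-\|u_j\|^2)\Big|\le1/8.$$

Choose $\lambda$ small enough that, at such a point, the second term of $f_0$ has $s$-derivative at most $1/8$ in absolute value. Then $|1-2Q|<1/3$, so $1/3<Q<2/3$. Because $\Psi_T=0$, this forces $0<s<T$.

Now $1-Q=\sum_k\phi(s-k)(1-\Psi_k)$ has at most two nonzero terms. Some $k\in\{1,\dots,T\}$ therefore has $\phi(s-k)>1/6$ and $D_k>1/8$. Every contribution to $\partial f_0/\partial D_k$ is nonnegative, and one of them is at least $\lambda H'(D_k)/18$. The argument used for $y$ gives $H'(D_k)=1$ and

$$\|\nabla_{z_k}f_0\|\ge\frac{2\lambda}{18\sqrt8}>c_0,$$

a contradiction. □

**Membership in the class.** On $\mathcal E$, the level-$\ell$ part of $q_i$ has gradient norm at most $Cc_1a_\ell$ and Hessian norm at most $Cc_1a_\ell2^{-\ell}$. For $\bar q=N^{-1}\sum_iq_i$, both bounds gain a factor $N^{-1/2}$. By Eq. (6), each $b_i=\nabla q_i-\nabla\bar q$ has modulus $Cc_1\omega$ and norm at most $Cc_1\sup\omega$.

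For small $c_1$, the gradient and Hessian of $\bar q$ have norm at most $c_0/2$. Also $|\bar q|\le\|y\|$, since $\bar q$ vanishes at $y=0$, and $P(y)-\|y\|\ge-5/2$. Hence $f=f_0+\bar q$ is $C_0$-smooth and has gap at most $C_0T$, for an absolute $C_0\ge1$. Its gradient norm is at least $c_0/2$ wherever $\Psi_T=0$.

Put $\kappa_1=4/c_0$ and $\kappa_2=C_0\kappa_1$. Replace each $f_i$ by $\kappa_1\kappa_2f_i(\cdot/\kappa_2)$, and multiply the noise by $\kappa_1$. Take $c_1$ sufficiently small, and let $T$ be the largest multiple of four with $\kappa_1\kappa_2C_0T\le\Delta$. The rescaled instance satisfies all assumptions, and $T\ge c\Delta$. Its gradient norm exceeds one wherever $\Psi_T=0$. Rescaling does not change the server's information, so we continue in the original coordinates.

### B.2 EVERY LOCK MUST BE OPENED

Fix a server that makes $R$ queries, and count its output as point $R+1$. A query *opens* lock $j$ if $|s-j|<1$ and $D<1/4$.

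**Lemma 4.** *Outside an event of probability at most $T(R+1)/d$, an output with $\Psi_T>0$ implies that $R\ge T$ and every lock was opened.*

*Proof.* Say that a point *hits* $k$ if $\Psi_k>0$, and *exposes* $k$ if $\psi(D)Q(s,z)\phi(s-k)>0$. Both functions are smooth and nonnegative, so their gradients vanish at their zeros. At a point that does neither, the reports are unchanged if $\Psi_k$ and $H(D_k)$ are replaced by zero.

The run on this modified function is independent of $v_k$. Each of its points has $z_k$ within distance $1/2$ of at most one basis vector. The probability that $k$ is hit with no strictly earlier exposure is therefore at most $(R+1)/d$. Exclude these events for all $k$.

Let $t_k$ be the first time that $k$ is hit, with $t_{T+1}=\infty$. Exposing $k$ requires $\Psi_{k-1}+\Psi_k+\Psi_{k+1}>0$. If $k\ge2$ and $t_k<t_{k+1}$, the exposure preceding $t_k$ must hit $k-1$, so $t_{k-1}<t_k$. Downward induction from $t_T\le R+1$ gives $2\le t_1<\dots<t_T$. Hence $R\ge T$ and every $k$ was exposed. Exposing a lock index opens that lock. □

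### B.3 THE INFORMATION IN REPEATED REPORTS

Fix a real $n>0$ and put $m=nS$. Call lock $j$ *light* if, for every $x\ge1$, at most $nx$ queries have $|s-j|\le x$.

**Lemma 5.** *For every lock $j$, as $d\to\infty$,*

$$\Pr(j\text{ is light and opened})\le C\Big(\frac m{\nu_E}+\frac{m^2}N\sum_{\ell<E}\frac{2^\ell}{\nu_\ell}\Big)+o(1).$$

*Proof.* Halt the server just before any query that would make $j$ cease to be light. It suffices to bound the probability that the halted run opens $j$.

*Linear observations.* Let $\Xi$ be the matrix whose columns are $u_j$, all $Z_{i\ell k}$, and all $\xi_{it}$. Its entries are independent $\mathcal N(0,1/d)$. Form an enlarged transcript that starts with the passwords, the other keys, and the server's random seed. At query $(s_t,y_t,z_t)$, append $\Xi^\top y_t$ and the set of reporters. For each reporter $i$, also append

$$o_{it}=-\beta_tu_j+c_1\sum_{\ell,k}a_\ell\,\chi\Big(\frac{\|y_t\|^2}{49\cdot4^\ell}\Big)\chi\Big(\frac{s_t}{2^\ell}-k\Big)Z_{i\ell k}+c_1\sigma\xi_{it},$$

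where $\beta_t=2\chi(s_t-j)\,\partial f_0/\partial D$. The coefficient $\beta_t$ and all other parts of the report depend on $\Xi$ only through $\Xi^\top y_t$. The transcript therefore determines the run. Moreover, $o_{it}=\Xi h_{it}$ for a vector $h_{it}$ known before $o_{it}$ is observed.

Always $|\beta_t|\le C$. On $\mathcal E$, the condition $\beta_t\ne0$ implies $|s_t-j|\le2$ and $\|y_t\|\le7$, in which case all cutoffs in $y_t$ equal one.

*The posterior.* After observing adaptively chosen linear functionals of an isotropic Gaussian, its component orthogonal to those functionals is conditionally a centered isotropic Gaussian with the original variance. This follows by induction, orthogonalizing each new functional against the earlier ones.

Let $\mathcal Y$ be the span of the $y_t$, and $\mathcal H$ the span of the $h_{it}$. The unobserved subspace for $\Xi$ is $\mathcal Y^\perp\otimes\mathcal H^\perp$. Let $e$ be the coordinate vector of the column $u_j$, and let $\Pi$ denote orthogonal projection. The posterior covariance of $u_j$ has trace $(1-\dim\mathcal Y/d)\|\Pi_{\mathcal H^\perp}e\|^2$. Since $\mathbb E\|u_j\|^2=1$, the posterior mean $\hat u$ satisfies

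$$\mathbb E\|\hat u\|^2\le R/d+\mathbb E\big[1-\|\Pi_{\mathcal H^\perp}e\|^2\big].\tag{9}$$

If query $t$ opens $j$, then $2\langle u_j,y_t\rangle>\|y_t\|^2+3/4\ge\sqrt3\|y_t\|$. The transcript contains $\langle u_j,y_t\rangle$, so this quantity equals $\langle\hat u,y_t\rangle$, and $\|\hat u\|^2\ge3/4$. The opening probability is thus at most $4/3$ times the right side of Eq. (9).

*Private columns.* Call a report $(i,t)$ *near* if $|s_t-j|\le2$. Level $\ell<E$ is *free* for this report if client $i$ has no other report with $|s-j|\le2^{\ell+3}$. The free levels form an initial segment. Let $\ell(i,t)\in\{0,\dots,E\}$ be their number.

For a free level $\ell$, let $k$ be an integer nearest to $s_t/2^\ell$. The bump $\chi(s/2^\ell-k)$ equals one at $s_t$ and is supported within distance $2^{\ell+3}$ of $j$. The column $Z_{i\ell k}$ therefore occurs in no other observed vector. The same is true of $\xi_{it}$. On $\mathcal E$, each report with $\beta_t\ne0$ thus has a private column with coefficient $c_1\varsigma_{it}$, where $\varsigma_{it}$ is the largest of $\sigma$ and the amplitudes of its free levels.

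Define a vector $x$ with entry one at $u_j$, entry $\beta_t/(c_1\varsigma_{it})$ at each of these private columns, and zero elsewhere. Then $x\perp\mathcal H$, so $\|\Pi_{\mathcal H^\perp}e\|^2\ge1/\|x\|^2$. On $\mathcal E$, it follows that

$$1-\|\Pi_{\mathcal H^\perp}e\|^2\le\min\Big\{1,\sum_{\text{near }(i,t)}\frac C{\varsigma_{it}^2}\Big\}\le C\sum_{\text{near }(i,t)}\frac1{\nu_{\ell(i,t)}}.\tag{10}$$

If some $\varsigma_{it}=0$, the middle expression is one and both inequalities still hold.

*Counting returns.* The server chooses each query before participation is drawn, and the halted run keeps $j$ light. The expected number of near reports is therefore at most $2nS=2m$.

If $\ell(i,t)=\ell<E$, client $i$ has a near report and a second report within $2^{\ell+3}$ of $j$. There are at most $2n$ rounds of the first kind and $2^{\ell+3}n$ of the second. Condition on the history through the earlier report, and sum over both time orders and all clients. The expected number of such pairs is at most

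$$2Np^2(2n)(2^{\ell+3}n)=32\cdot2^\ell m^2/N.$$

Insert these counts into Eq. (10) and then Eq. (9). The event $\mathcal E^c$ contributes $o(1)$. □

### B.4 AVERAGING OVER LOCKS

*Proof of Theorem 3.* Choose $m=c_2\mu$ with $c_2$ so small that the bound in Lemma 5 is at most $1/8+o(1)$. Put $n=m/S$, and suppose that $R\le nT/100$.

Each lock that is not light is the center of an interval of some radius $x\ge1$ containing more than $nx$ queries. By the finite Vitali covering lemma, there is a disjoint subfamily of these intervals whose threefold dilations cover all such locks. The selected radii sum to at most $R/n$. The dilation of an interval of radius $x$ contains at most $3x$ locks. Hence at most $3T/100$ of the $T/4$ locks fail to be light.

Averaging over $j$, the probability that every lock is opened is at most $0.12+1/8+o(1)$. By Lemma 4, the probability that the output has $\Psi_T>0$ is below $1/2$ for large $d$, even conditional on $\mathcal E$. Lemma 4 alone gives the same conclusion if $R<T$.

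In either case, some fixed instance in $\mathcal E$ has success probability below $2/3$. Therefore $R_\star\ge\max\{T,nT/100\}\ge c\Delta(1+\mu/S)$. □

## C MATCHING THE TWO BOUNDS

For equal weights and $\underline p_i=p$, we have $A=1/S$, $B=N/S^2$, and $K\le C\log(2N)$.

### C.1 GENERAL VARIOGRAMS

*Proof of Theorem 1.* The upper bound follows from Theorem 2 by taking the infimum over $r$.

For the lower bound, if $m_\star\le4\nu$, apply Theorem 3 with $E=0$. Otherwise, $\gamma(1)\le2\nu<m_\star/2$. The definition of $m_\star$ gives

$$\gamma(r)<m_\star/2\quad\Longrightarrow\quad r/\gamma(r)\le4N/m_\star^2.\tag{11}$$

At $r=1$, this yields $m_\star\le2N$ and $1/\nu\le8N/m_\star^2$.

Let $E$ be the least positive integer with $\gamma(2^{E-1})\ge m_\star/2$. For $r\ge N$ we have $m_\star\le2\gamma(r)$, so $E\le2\log(2N)$. Take

$$a_\ell=\min\{\omega(2^\ell),\sqrt N\}/E.$$

Monotonicity and concavity give $\omega(2^\ell)\min\{1,r/2^\ell\}\le\omega(r)$, so the sequence is admissible. Also, $\nu_{\ell+1}\ge\min\{\gamma(2^\ell),N\}/E^2$. Thus $\nu_E\ge m_\star/(2E^2)$. Equation (11) gives $2^\ell/\nu_\ell\le8E^2N/m_\star^2$ for every $\ell<E$. Hence $\mu\ge m_\star/(3E^2)$, and Theorem 3 applies. □

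### C.2 POWER LAWS

*Proof of Corollary 1.* In normalized units, $\omega(r)=\min\{\sqrt\nu\,(r/r_0)^\alpha,\zeta\}$. Put $X=N/(\nu r_0)$.

For (b), take $r=r_0$ if $\alpha\ge1/2$ or $X\le1$. Otherwise, take $r=r_0X^{1-\beta}$. Substitution gives

$$\gamma(r)+\sqrt{N\gamma(r)/r}\le C\nu(1+X^\beta).$$

If $\zeta<\infty$, letting $r\to\infty$ instead gives $\nu+\zeta^2$.

It remains to absorb the last term of Theorem 2. If $\alpha<1$, then $\gamma(2^\ell r)\le4^{\alpha\ell}\gamma(r)$, so $\Lambda(r)^3\le C_\alpha\gamma(r)$. If $r\ge r_0\ge\log^3(2N)$, then $\Lambda(r)^3\le Cr\gamma(r)$. In both cases, that term is at most $C_\alpha\sqrt{B\gamma(r)/r}$.

For (a), put $m'=\min\{\zeta^2,\nu X^\beta\}$. If $m'\le\nu$, use $E=0$. Otherwise, $X>1$ and $m'\le\nu X\le N$. Let $\alpha'=\min\{\alpha,3/4\}$, and define $r_1>r_0$ by $\nu(r_1/r_0)^{2\alpha'}=m'$. Let $E-1$ be the largest $\ell$ with $2^\ell\le2r_1$. Set

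$$a_\ell=c_\alpha\sqrt\nu\,(2^\ell/r_0)^{\alpha'}\,1\{2^\ell\ge r_0\}.$$

Summing geometric series gives

$$\sum_\ell a_\ell\min\{1,r/2^\ell\}\le C_\alpha c_\alpha\min\big\{\sqrt\nu\,r/r_0,\ \sqrt\nu\,(r/r_0)^{\alpha'},\ \sqrt{m'}\big\}.$$

The sequence is therefore admissible for small $c_\alpha$. For $\ell\le E$, we have $\nu_\ell\ge c_\alpha'\nu\max\{1,(2^\ell/r_0)^{2\alpha'}\}$. In particular, $\nu_E\ge c_\alpha'm'$.

If $\alpha>1/2$, then $2\alpha'>1$ and

$$\sum_{\ell<E}\frac{2^\ell}{\nu_\ell}\le C_\alpha\frac{r_0}\nu=\frac{C_\alpha N}{\nu^2X}\le\frac{C_\alpha N}{m'^2}.$$

If $\alpha<1/2$, the sum is at most $C_\alpha r_1/m'$. Since $r_1m'=r_0\nu(m'/\nu)^{1/\beta}\le N$, it is again at most $C_\alpha N/m'^2$. In both cases, $\mu\ge c_\alpha''m'\ge c_\alpha''\bar m/2$, and Theorem 3 completes the proof. □
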